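\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{property}[theorem]{Property}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\V}{\mathbf{V}}
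\newcommand{\X}{\mathbf{X}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\ind}{\boldsymbol{\chi}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Counting complementarity eigenvalues of symmetric pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\footnotesize
\noindent{\bf Abstract.}
A pair $(\A,\B)$ of real symmetric matrices of order $n$, with $\B$ positive definite, is stated in the literature to have at most $2^n-1$ complementarity eigenvalues. We show that this fails for every $n\ge3$, and we determine the true maximum up to a factor $O(\log\log n)$. For \emph{every} positive definite $\B$ with negative off-diagonal entries, however close to the identity, some symmetric $\A$ gives at least $(1-o(1))\,n2^{n-1}/\log_2\log_2 n$ complementarity eigenvalues, while no pair has more than $n2^{n-1}$. If $\A$ is allowed at most $r$ positive eigenvalues, with $r$ up to about $n/(2\log_2\log_2 n)$, the maximal number of positive complementarity eigenvalues is $(1-o(1))\,r2^n$. We also prove that the bound $2^n-1$ holds when the Gershgorin intervals of the pair are disjoint.

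\noindent{\bf Keywords.} Complementarity eigenvalues; simplicial cones; Gershgorin intervals.

\noindent{\bf 2020 Mathematics Subject Classification.} 90C33, 15A18, 15A22.
\par}

\section{Introduction}

Consider two real symmetric matrices $\A,\B$ of order $n$, the second one positive definite. A real number $\lambda$ is a \emph{complementarity eigenvalue} of $(\A,\B)$ if some nonzero $\x\in\R^n$ satisfies
\begin{subequations}\label{eq:EiCP}
\begin{gather}
\w:=(\A-\lambda\B)\x\ge\zero,\\
\x\ge\zero,\\
\x^\top\w=0.
\end{gather}
\end{subequations}
This system is known as the symmetric \emph{eigenvalue complementarity problem} (EiCP). Its eigenvalues form a finite set $\Pi(\A,\B)$. They are the stationary values for the minimization of $\x^\top\A\x/\x^\top\B\x$ over the standard simplex. We ask how many of them there can be.

The case $\B=\I$, in which one speaks of \emph{Pareto eigenvalues}, goes back to Seeger~\cite{Seeger1999}. General symmetric pairs were studied by Queiroz et al.~\cite{Queiroz2004}, and eigenvalues relative to other cones by Seeger and Torki~\cite{SeegerTorki}. In~\cite{Fernandes2014}, an algorithm is given that lists all complementarity eigenvalues. Because this list can be very long, He et al.~\cite{He2023} enclosed it in Gershgorin-type sets when $\B=\I$. Sasaki, Demassey and Sessa~\cite{SDS} did the same for every positive definite and strictly diagonally dominant $\B$.

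A solution of~\eqref{eq:EiCP} with support $S$ gives an ordinary generalized eigenvalue of the principal submatrices $(\A_{SS},\B_{SS})$. Hence there are at most $\sum_S|S|=n2^{n-1}$ complementarity eigenvalues. For \emph{nonsymmetric} $\A$ and $\B=\I$, Seeger and Vicente-P\'erez~\cite{SeVi} obtained examples with $3(2^{n-1}-1)$ of them. The exact maxima in that setting are $1,3,9,23$ for $n=1,2,3,4$; the last value is due to Adly~\cite{Adly2026}, who also reviews the earlier ones.

The symmetric case has been regarded as simpler. When $\B=\I$, two positive eigenvectors cannot be orthogonal, so each support contributes at most one value and the total is at most $2^n-1$; see~\cite{Seeger1999}. The same bound is stated for all symmetric pairs with $\B$ positive definite in \cite[Section~1]{SDS} and, in an equivalent form, in \cite[Section~1]{Niu}. It appears there as background, and the localization theorems of~\cite{SDS} do not depend on it. We know of no earlier symmetric example that exceeds it.

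In this paper, we show that the bound $2^n-1$ is too small by a factor almost linear in $n$. For every positive definite $\B$ with negative off-diagonal entries, we prove
\begin{equation}\label{eq:main}
(1-o(1))\,\frac{n2^{n-1}}{\log_2\log_2 n}\ \le\ \max_{\A=\A^\top}|\Pi(\A,\B)|\ \le\ n2^{n-1},
\end{equation}
where the term $o(1)$ does not depend on $\B$. Thus symmetry saves at most a factor of order $\log\log n$ over the count of all eigenvalues of all principal submatrices. The change occurs at the identity itself. For $\B=\I-\varepsilon\e\e^\top$, with $\e$ the vector of ones, the bound $2^n-1$ is valid when $\varepsilon\le0$, whereas~\eqref{eq:main} holds whenever $0<\varepsilon<1/n$. The latter matrices are strictly diagonally dominant, so the phenomenon takes place within the setting of~\cite{SDS}. The lower bound follows from an asymptotically exact count in terms of the number of positive eigenvalues of $\A$.

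The proof has two steps. A graded diagonal scaling first turns solutions of linear complementarity problems into complementarity eigenvalues of many different orders of magnitude. We then construct linear complementarity problems in which almost every index set supports a solution. This second step borrows two ideas from other fields: the \emph{tribes} of Ben-Or and Linial~\cite{BenOrLinial}, which are small disjoint blocks that a random set is likely to meet, and Forney's concatenation of codes~\cite{Forney}, in which an outer code repairs the few blocks that fail.

After some preliminaries, Section~\ref{sec:count} states the main theorem and gives an example of order three. Sections~\ref{sec:transfer} and~\ref{sec:lower} carry out the two steps of the proof. Section~\ref{sec:gersh} recovers the bound $2^n-1$ under a localization hypothesis. Sections~\ref{sec:disc} and~\ref{sec:concl} describe what remains open and summarize the results.

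\section*{Notation and Preliminaries}

We write $[n]=\{1,\dots,n\}$, and $\Sym^n$ for the set of real symmetric matrices of order $n$. The matrix $\E=\e\e^\top$ has all entries equal to one, its order being clear from the context. The indicator vector of a set $S$ is $\ind_S$. Subvectors and submatrices are denoted by $\x_S$ and $\M_{ST}$. Inequalities between vectors or matrices are entrywise. We abbreviate positive definite by PD. A matrix $\M$ is strictly diagonally dominant (SDD) if $|m_{ii}|>\sum_{j\ne i}|m_{ij}|$ for all $i$.

We use two standard facts from~\cite{HornJohnson}. A symmetric SDD matrix with positive diagonal is PD. The spectral radius of an entrywise positive matrix is a positive, algebraically simple eigenvalue with a positive eigenvector (Perron's theorem).

\begin{definition}[Obtuse matrix, capacity]
A matrix $\B\in\Sym^n$ is \emph{obtuse} if it is PD and $b_{ij}<0$ for all $i\neq j$. The \emph{capacity} of a PD matrix $\B\in\Sym^n$ is $\pi(\B):=\max_{\A\in\Sym^n}|\Pi(\A,\B)|$.
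\end{definition}

\begin{definition}[Regular solution]\label{def:regular}
Let $\A,\B\in\R^{n\times n}$, not necessarily symmetric, let $S\subset[n]$ be nonempty, and let $\lambda\in\R$. We call $(S,\lambda)$ a \emph{regular solution} of $(\A,\B)$ if $\lambda$ is a simple root of $\nu\mapsto\det(\A_{SS}-\nu\B_{SS})$ and there is a vector $\x$ such that, with $\w=(\A-\lambda\B)\x$,
\[
x_i>0=w_i\quad(i\in S),\qquad x_i=0<w_i\quad(i\notin S).
\]
\end{definition}

Such a vector solves~\eqref{eq:EiCP}. Regular solutions are unchanged if $(\A,\B)$ is replaced by $(\mathbf L\A\mathbf R,\mathbf L\B\mathbf R)$, where $\mathbf L,\mathbf R$ are diagonal with positive diagonal entries. For $\B=\I$, this notion and analogues of the next two properties can be found in \cite[Section~2.2]{Adly2026}, which builds on work of Baillon, Seeger and Kielstra.

\begin{property}\label{pro:stable}
Let the entries of $\A(t),\B(t)\in\R^{n\times n}$ be polynomials in $t\in\R^d$, and let $(S,\lambda_0)$ be a regular solution of $(\A(t_0),\B(t_0))$. Near $t_0$, there are smooth functions $\lambda(t)$ and $\x(t)$, with $\lambda(t_0)=\lambda_0$, such that $(S,\lambda(t))$ is a regular solution of $(\A(t),\B(t))$ with vector $\x(t)$.
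\end{property}

\begin{proof}
The implicit function theorem continues $\lambda_0$ to a smooth simple root $\lambda(t)$. Since the root is simple, Jacobi's formula for the derivative of a determinant shows that the singular matrix $(\A(t)-\lambda(t)\B(t))_{SS}$ has a nonzero adjugate. Its kernel is therefore a line, spanned by any nonzero column of the adjugate. Choose a column that is nonzero at $t_0$, multiply it by $\pm1$ so that it is positive there, and extend it by zero to obtain $\x(t)$. The strict inequalities persist by continuity.
\end{proof}

\begin{property}\label{pro:distinct}
Let $\A,\B\in\Sym^n$ with $\B$ PD, and suppose that $(\A,\B)$ has $N$ different regular solutions. There are matrices $\A'\in\Sym^n$ arbitrarily close to $\A$ such that these solutions continue to regular solutions of $(\A',\B)$ with $N$ distinct eigenvalues.
\end{property}

\begin{proof}
By Property~\ref{pro:stable}, the $N$ eigenvalues are smooth functions on a neighborhood of $\A$ in $\Sym^n$. Those with the same support differ at $\A$, hence also nearby. Differentiating $(\A-\lambda\B)_{SS}\x_S=\zero$ and multiplying by $\x_S^\top$ gives $\partial\lambda/\partial a_{ii}=x_i^2/\x^\top\B\x$, which is nonzero exactly when $i\in S$. So the difference of two eigenvalues with different supports has a nonvanishing gradient, and its zero set is nowhere dense. Take $\A'$ outside these finitely many sets.
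\end{proof}

\section{The number of EiCP solutions}\label{sec:count}

We begin with the bounds that come from examining one support at a time. The arguments are standard.

\begin{proposition}[Upper bounds]\label{prop:upper}
Let $\A,\B\in\Sym^n$ with $\B$ PD.
\begin{enumerate}[(i)]
\item We have $|\Pi(\A,\B)|\le n2^{n-1}$.
\item If $\A$ has at most $r$ positive eigenvalues, counted with multiplicity, then $\Pi(\A,\B)$ has at most $r(2^n-1)$ positive elements.
\item If $\B\ge\zero$, then $|\Pi(\A,\B)|\le2^n-1$.
\end{enumerate}
\end{proposition}

\begin{proof}
A solution with support $S$ satisfies $\A_{SS}\x_S=\lambda\B_{SS}\x_S$ and $\x_S>\zero$. This leaves at most $|S|$ values of $\lambda$, which gives (i). By Sylvester's law of inertia and Cauchy interlacing, at most $r$ of them are positive, which gives (ii). Eigenvectors for two different values satisfy $\x_S^\top\B_{SS}\x'_S=0$. This is impossible for positive vectors when $\B\ge\zero$, which gives (iii).
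\end{proof}

The proof of (iii) depends on the signs in $\B$. Our main result says that, with the opposite signs, it is (ii) that gives the right answer, over an almost linear range of $r$.

\begin{theorem}[Lower bound]\label{thm:main}
There are integers $r_n\sim n/(2\log_2\log_2n)$ and real numbers $\eta_n\to0$ with the following property. For every obtuse $\B\in\Sym^n$ and every integer $1\le r\le r_n$, there is $\A\in\Sym^n$ with at most $r$ positive eigenvalues, counted with multiplicity, such that
\[
|\Pi(\A,\B)\cap(0,\infty)|\ \ge\ (1-\eta_n)\,r\,2^n .
\]
The same conclusions hold for all symmetric pairs sufficiently close to $(\A,\B)$.
\end{theorem}

The proof occupies Sections~\ref{sec:transfer} and~\ref{sec:lower}. We first record two consequences.

\begin{corollary}[Capacity]\label{cor:capacity}
Every obtuse $\B\in\Sym^n$ satisfies~\eqref{eq:main}. The matrix $\A$ in the lower bound can be chosen PD, and also SDD if $\B$ is SDD.
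\end{corollary}

\begin{proof}
Take $r=r_n$ in Theorem~\ref{thm:main} and use Proposition~\ref{prop:upper}(i). Replacing $\A$ by $\A+\mu\B$ translates $\Pi(\A,\B)$ by $\mu$. For large $\mu$ this matrix is PD, and it is SDD if $\B$ is.
\end{proof}

\begin{corollary}[Simplicial cones]
Let $K\subset\R^n$ be the cone generated by a basis whose vectors have pairwise negative inner products, and let $K^*$ be its dual cone. For some $\M\in\Sym^n$, the system
\[
\z\in K\setminus\{\zero\},\qquad \M\z-\lambda\z\in K^*,\qquad \z^\top(\M\z-\lambda\z)=0
\]
is solvable for at least $(1-o(1))\,n2^{n-1}/\log_2\log_2n$ values of $\lambda$.
\end{corollary}

\begin{proof}
Let $\X$ have the generators as columns. Then $\B=\X^\top\X$ is obtuse. With $\M=\X^{-\top}\A\X^{-1}$ and $\z=\X\x$, the system becomes~\eqref{eq:EiCP}, and Corollary~\ref{cor:capacity} applies.
\end{proof}

The bound $2^n-1$ already fails in order three.

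\begin{example}\label{ex:nine}
Let
\[
\A=\begin{pmatrix}3&12&0\\12&6&0\\0&0&-3\end{pmatrix},\qquad
\B=\begin{pmatrix}3&-1&-1\\-1&3&-1\\-1&-1&3\end{pmatrix}.
\]
In each row of the following table, the listed values $\lambda$ are roots of the given polynomial, and substitution shows that $\x$ and $\w$ solve~\eqref{eq:EiCP}.
{\footnotesize
\[
\renewcommand{\arraystretch}{1.4}
\setlength{\arraycolsep}{3pt}
\begin{array}{c|c|c|c}
\text{polynomial}&\lambda\text{ (rounded)}&\x^\top&\w^\top\\ \hline
\lambda-1&1&(1,0,0)&(0,13,1)\\
\lambda-2&2&(0,1,0)&(14,0,2)\\
8\lambda^2-51\lambda-126&8.2777&(12+\lambda,\,3\lambda-3,\,0)&(0,0,9\lambda+4\lambda^2)\\
8\lambda^2-9&-1.0607,\ 1.0607&(1,\,0,\,3-3/\lambda)&(0,9+4\lambda,0)\\
8\lambda^2-9\lambda-18&-1.0395,\ 2.1645&(0,\,1,\,3-6/\lambda)&(6+4\lambda,0,0)\\
16\lambda^3-144\lambda^2-531\lambda-378&-1.0373,\ 11.944&
\bigl(6+4\lambda,\,9+4\lambda,\,\frac{\lambda(15+8\lambda)}{3+3\lambda}\bigr)&(0,0,0)
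\end{array}
\]}%
This gives nine distinct complementarity eigenvalues, whereas $2^3-1=7$. The pair $(\A+4\B,\B)$ has equally many, and both of its matrices are PD and SDD.
\end{example}

\section{From linear complementarity problems to the EiCP}\label{sec:transfer}

The eigenvalues in Theorem~\ref{thm:main} will be built from nondegenerate solutions of the linear complementarity problem $\bu\ge\zero$, $\bC\bu\ge\e$, $\bu^\top(\bC\bu-\e)=0$.

\begin{definition}[Admissible set]
Let $\bC\in\Sym^n$. A nonempty set $S\subset[n]$ is \emph{admissible} for $\bC$ if $\bC_{SS}$ is nonsingular and there is a vector $\bu$ such that
\[
u_i>0,\ \ (\bC\bu)_i=1\quad(i\in S),\qquad u_i=0,\ \ (\bC\bu)_i>1\quad(i\notin S).
\]
We denote by $p(\bC)$ the number of admissible sets divided by $2^n$. For the matrix of order zero, the empty set is declared admissible, so that $p=1$.
\end{definition}

The union of admissible sets for $\bC$ and $\bC'$ is admissible for their direct sum. Therefore
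\begin{equation}\label{eq:product}
p(\bC\oplus\bC')\ge p(\bC)\,p(\bC').
\end{equation}
Our basic block is $\bT=\E-\delta\I\in\Sym^m$, with $0<\delta<1$. Its entries are positive and its principal submatrices are nonsingular. The vector $\bu=\ind_S/(|S|-\delta)$ shows that every nonempty $S$ is admissible, so
\begin{equation}\label{eq:tribe}
p(\bT)=1-2^{-m}.
\end{equation}

\begin{definition}[Active block]
Let $\bC\in\Sym^n$, let $P_1,\dots,P_s$ be an ordered partition of $[n]$ into nonempty blocks, and put $F_k=P_1\cup\dots\cup P_{k-1}$. The block $P_k$ is \emph{active} if $\bC_{P_kP_k}>\zero$ and $\bC_{F_kP_k}=\zero$. We write $\ell(i)=k$ when $i\in P_k$.
\end{definition}

\begin{theorem}[Graded scaling]\label{thm:transfer}
With this notation, define $\A(\tau)\in\Sym^n$ by
\begin{equation}\label{eq:Atau}
a_{ij}(\tau)=\tau^{2\ell(i)+2\ell(j)}\,(c_{ij}-\tau).
\end{equation}
Let $\B\in\Sym^n$ be obtuse. For all sufficiently small $\tau>0$, the pair $(\A(\tau),\B)$ has at least
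\begin{equation}\label{eq:count}
2^n\sum_{k:\ P_k\text{ active}}p(\bC_{F_kF_k})\,\bigl(1-2^{-|P_k|}\bigr)
\end{equation}
regular solutions $(S,\lambda)$ with $\lambda>0$.
\end{theorem}

For $\lambda$ of order $\tau^{4k}$, the EiCP will split into a linear complementarity problem on $F_k$ and a Perron problem on the other indices. The following lemma handles the second part. It is the only step in the proof that uses the signs of the entries of $\B$.

\begin{lemma}\label{lem:perron}
Let $\B\in\Sym^n$ be obtuse and let $P\subset[n]$. Let $\Q\in\Sym^n$ be positive on $P\times P$ and zero elsewhere. For every $S\subset[n]$ that meets $P$, there is $\nu>0$ such that $(S,\nu)$ is a regular solution of $(\Q,\B)$.
\end{lemma}

\begin{proof}
Take $\gamma$ larger than every eigenvalue of $\B$. The matrix $\mathbf N=\I-\B_{SS}/\gamma$ has positive entries, and its eigenvalues lie in $(0,1)$. Hence $\B_{SS}^{-1}=\gamma^{-1}\sum_{j\ge0}\mathbf N^j>\zero$.

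Put $R=S\cap P$. The columns of $\X=\B_{SS}^{-1}\Q_{SS}$ indexed by $R$ are positive, and the other columns vanish. So the nonzero eigenvalues of $\X$ are those of $\X_{RR}$, with the same multiplicities. Let $\nu>0$ and $\y>\zero$ be the Perron root and vector of $\X_{RR}$. Then $\nu$ is a simple root of $\det(\Q_{SS}-\nu\B_{SS})$. The vector $\x_S=\X_{SR}\y/\nu$ is positive, agrees with $\y$ on $R$, and satisfies $\X\x_S=\nu\x_S$. Extend it by zero. For $i\notin S$ we have $(\Q\x)_i\ge0$ and $(\B\x)_i<0$, so $((\Q-\nu\B)\x)_i>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
Fix an active block $P=P_k$, and put $F=F_k$, $U=[n]\setminus F$ and $h_i=\ell(i)-k$. Thus $h_i\le-1$ on $F$, $h_i=0$ on $P$, and $h_i\ge1$ on $U\setminus P$. Define diagonal matrices $\mathbf L,\mathbf R$ by
\[
l_{ii}=\tau^{-2h_i-1},\quad r_{ii}=\tau^{1-2h_i}\quad(i\in F),\qquad l_{ii}=r_{ii}=1\quad(i\in U),
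\]
and let $\M(\tau,\nu)=\mathbf L\,(\tau^{-4k}\A(\tau)-\nu\B)\,\mathbf R$. Its entries are
\[
m_{ij}(\tau,\nu)=
\begin{cases}
(c_{ij}-\tau)-\nu\,\tau^{-2h_i-2h_j}\,b_{ij},& i\in F,\ j\in F,\\
\tau^{2h_j-1}(c_{ij}-\tau)-\nu\,\tau^{-2h_i-1}\,b_{ij},& i\in F,\ j\in U,\\
\tau^{2h_i+1}(c_{ij}-\tau)-\nu\,\tau^{1-2h_j}\,b_{ij},& i\in U,\ j\in F,\\
\tau^{2h_i+2h_j}(c_{ij}-\tau)-\nu\,b_{ij},& i\in U,\ j\in U.
\end{cases}
\]
A negative power of $\tau$ appears only for $i\in F$ and $j\in P$. There $c_{ij}=0$ because $P$ is active, so $\tau^{-1}(c_{ij}-\tau)=-1$. Hence $\M$ is polynomial in $\tau$, and
\[
\M(0,\nu)=\begin{pmatrix}\bC_{FF}&-\e\,\ind_P^\top\\ \zero&\Q-\nu\B_{UU}\end{pmatrix},
\]
where $\Q$ agrees with $\bC$ on $P\times P$ and is zero elsewhere.

Let $S'\subset F$ be admissible for $\bC_{FF}$, with vector $\bu$, and let $S''\subset U$ meet $P$. The matrix $\B_{UU}$ is obtuse, so Lemma~\ref{lem:perron} gives a regular solution $(S'',\nu_0)$ of $(\Q,\B_{UU})$ with $\nu_0>0$. Let $\z$ be its vector. Put $\sigma=\ind_P^\top\z>0$ and $S=S'\cup S''$. Then
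\[
\M(0,\nu_0)\begin{pmatrix}\sigma\bu\\ \z\end{pmatrix}
=\begin{pmatrix}\sigma(\bC_{FF}\bu-\e)\\ (\Q-\nu_0\B_{UU})\z\end{pmatrix}.
\]
The vector $(\sigma\bu,\z)$ is positive on $S$ and zero elsewhere. The right-hand side is zero on $S$ and positive elsewhere. Moreover,
\[
\det\M(0,\nu)_{SS}=\det\bC_{S'S'}\cdot\det(\Q_{S''S''}-\nu\B_{S''S''})
\]
has a simple root at $\nu_0$. Thus $(S,\nu_0)$ is a regular solution of the pencil $\M(0,\cdot)$.

By Property~\ref{pro:stable}, the pencil $\M(\tau,\cdot)$ has a regular solution $(S,\nu(\tau))$ for small $\tau$, with $\nu(\tau)\to\nu_0$. Undoing the scalings, $(S,\tau^{4k}\nu(\tau))$ is a regular solution of $(\A(\tau),\B)$ for small $\tau>0$.

There are $2^{|F|}p(\bC_{FF})$ choices of $S'$ and $2^{|U|}(1-2^{-|P|})$ choices of $S''$, and they give different supports. Eigenvalues coming from different active blocks have different orders as $\tau\to0$, so they are distinct for small $\tau$. Only finitely many choices are involved, so all these statements hold simultaneously once $\tau$ is small enough.
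\end{proof}

\begin{corollary}[Bounds in every order]\label{cor:small}
Let $\B\in\Sym^n$ be obtuse and let $n=m_1+\dots+m_s$ with positive integers $m_j$. Then
\[
\pi(\B)\ \ge\ 2^n\sum_{k=1}^s\ \prod_{j=1}^k\bigl(1-2^{-m_j}\bigr).
\]
In particular, $\pi(\B)\ge3(2^{n-1}-1)>2^n-1$ for every $n\ge3$.
\end{corollary}

\begin{proof}
Let $\bC$ be the direct sum of matrices $\E-\frac12\I$ of orders $m_1,\dots,m_s$, with the corresponding partition. Every block is active. Apply Theorem~\ref{thm:transfer}, \eqref{eq:product}, \eqref{eq:tribe} and Property~\ref{pro:distinct}. For the last statement, take $(m_1,m_2)=(n-1,1)$.
\end{proof}

For $n=15$, five blocks of size three give $111727$ eigenvalues, compared with $2^{15}-1=32767$. For large $n$, blocks of size $\lceil\log_2n\rceil$ give $(1-o(1))\,n2^n/\log_2n$.

\section{Proof of the lower bound}\label{sec:lower}

In Corollary~\ref{cor:small}, a support that misses one block is lost for all later blocks. This is what forces blocks of size about $\log_2n$. We now attach to a group of blocks a small number of additional indices, which compensate for the blocks that are missed.

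\begin{definition}\label{def:G}
Let $q$ be a prime, $m$ a positive integer, and $\delta=1/(8q)$. Let $Z=\mathbb F_q^2$, and let $Z_1,\dots,Z_{q^2}$ be the lines $\{(t,\alpha t+\beta):t\in\mathbb F_q\}$, with $\alpha,\beta\in\mathbb F_q$. Let $T_1,\dots,T_{q^2}$ be sets of size $m$, disjoint from each other and from $Z$. On the index set $\Omega=T_1\cup\dots\cup T_{q^2}\cup Z$, let $\V$ be the matrix with columns
\[
\mathbf v_j=\ind_{T_j}+\frac1q\,\ind_{Z_j},\qquad j\in[q^2],
\]
and put $\bG=\V\V^\top-\delta\I$.
\end{definition}

Each line has $q$ points, two lines share at most one point, and each point lies on exactly $q$ lines. The last fact gives $\V\e=\e$. The principal submatrix of $\bG$ on $T_1\cup\dots\cup T_{q^2}$ is the direct sum of $q^2$ copies of $\bT=\E-\delta\I\in\Sym^m$.

\begin{theorem}[Almost all sets are admissible]\label{thm:code}
If $q\ge192$ and $2^m\ge q^2$, then
\[
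p(\bG)\ge1-4\cdot2^{-q/32}.
\]
\end{theorem}

The theorem rests on a criterion of diagonal dominance type.

\begin{lemma}\label{lem:criterion}
A set $S\subset\Omega$ is admissible for $\bG$ provided that
\begin{enumerate}[(a)]
\item $q/4\le|S\cap Z_j|\le3q/4$ for every $j$, and
\item $S\cap T_j=\emptyset$ for at most $q/32$ indices $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\V_S$ consist of the rows of $\V$ indexed by $S$, and put $\bH=\V_S^\top\V_S-\delta\I$. Its entries are
\[
h_{jj}=|S\cap T_j|+\frac{|S\cap Z_j|}{q^2}-\frac1{8q},\qquad
h_{jl}=\frac{|S\cap Z_j\cap Z_l|}{q^2}\quad(l\ne j).
\]
By (a), we have $h_{ll}\ge1/(8q)$ for every $l$, and $h_{ll}\ge1$ when $S$ meets $T_l$. The incidence properties of the lines and (a) also give
\[
0\le h_{jl}\le\frac1{q^2}\quad(l\neq j),\qquad
\sum_{l\ne j}h_{jl}=\frac{(q-1)\,|S\cap Z_j|}{q^2}<\frac34 .
\]
Let $\K\ge\zero$ have zero diagonal and off-diagonal entries $h_{jl}/h_{ll}$. Separating the indices $l$ according to whether $S$ meets $T_l$, and using (b), we obtain
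\[
\sum_{l\ne j}\frac{h_{jl}}{h_{ll}}<\frac34+\frac q{32}\cdot\frac{8q}{q^2}=1\qquad\text{for every }j.
\]
Thus $\K\e<\e$. It follows that $\I+\K$ is invertible and
\[
(\I+\K)^{-1}\e=\sum_{t\ge0}\K^{2t}(\e-\K\e)>\zero.
\]
Since $\bH=(\I+\K)\diag(h_{ll})$, the matrix $\bH$ is invertible and $\y=\bH^{-1}\e>\zero$. Every row of $\V$ is nonnegative and nonzero, so $\V\y>\zero$.

Let $\bu$ agree with $\V\y$ on $S$ and vanish elsewhere. Then $\V^\top\bu=\V_S^\top\V_S\y=\e+\delta\y$. Using $\V\e=\e$, we get
\[
\bG\bu-\e=\V(\e+\delta\y)-\delta\bu-\e=\delta(\V\y-\bu).
\]
This vector is zero on $S$ and positive elsewhere. Finally, $\V_S\V_S^\top$ and $\V_S^\top\V_S$ have the same nonzero eigenvalues, and $\delta$ is not among them because $\bH$ is invertible. Hence $\bG_{SS}=\V_S\V_S^\top-\delta\I$ is nonsingular.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:code}]
Choose $S\subset\Omega$ uniformly at random. Hoeffding's inequality~\cite{Hoeffding} states that a sum of $q$ independent uniform $\{0,1\}$ variables differs from $q/2$ by at least $t$ with probability at most $2\exp(-2t^2/q)$. So (a) fails with probability at most
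\[
2q^2\exp(-q/8)\le\bigl(2q^2\,2^{-3q/32}\bigr)\,2^{-q/32}\le2^{-q/32},
\]
where the last step uses $q\ge192$.

Let $Y$ be the number of sets $T_j$ that $S$ misses. By independence, the expectation of $2^Y$ is $(1+2^{-m})^{q^2}\le\exp(1)<3$. By Markov's inequality, (b) fails with probability at most $3\cdot2^{-q/32}$. Lemma~\ref{lem:criterion} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $n<8$, set $r_n=0$ and $\eta_n=1$. For $n\ge8$, Bertrand's postulate gives a prime $q$ with $64\log_2n\le q\le128\log_2n$. Put
\[
m=\lceil\log_2(q^2\log_2q)\rceil,\qquad
r_n=\Bigl\lfloor\frac n{m+1}\Bigr\rfloor,\qquad
\eta_n=\frac4n+\frac1{\log_2q}.
\]
Then $m\sim2\log_2\log_2n$, so $r_n$ and $\eta_n$ have the required behavior. Theorem~\ref{thm:code} applies and gives $p(\bG)\ge1-4/n^2$.

\smallskip
\noindent\textbf{Step 1: the matrix.}
Given $1\le r\le r_n$, write $r=gq^2+t$ with integers $g\ge0$ and $0\le t<q^2$. Define
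\[
\bC=\underbrace{\bG\oplus\dots\oplus\bG}_{g\text{ copies}}\ \oplus\ \underbrace{\bT\oplus\dots\oplus\bT}_{t\text{ copies}}\ \oplus\ (-\I)\ \in\Sym^n.
\]
The copies of $\bG$ and $\bT$ use $gq^2(m+1)+tm\le r(m+1)\le n$ indices. The last summand takes the remaining ones, if there are any.

Partition $[n]$ in the order of the summands. Each copy of $\bG$ is split into $T_1,\dots,T_{q^2},Z$, in this order, and every other summand forms one block. The sets $T_j$ in the copies of $\bG$, together with the $t$ copies of $\bT$, give $r$ active blocks of size $m$. Indeed, the diagonal block of each is $\bT>\zero$, and $T_j$ is coupled only to the set $Z$ of its own copy, which comes later.

\smallskip
\noindent\textbf{Step 2: the count.}
If $P_k$ is one of these $r$ blocks, then $\bC_{F_kF_k}$ is a direct sum of at most $n$ copies of $\bG$ and at most $q^2-1$ copies of $\bT$. By~\eqref{eq:product} and~\eqref{eq:tribe},
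\[
p(\bC_{F_kF_k})\,(1-2^{-m})\ \ge\ \Bigl(1-\frac4{n^2}\Bigr)^{n}(1-2^{-m})^{q^2}\ \ge\ 1-\frac4n-\frac{q^2}{2^m}\ \ge\ 1-\eta_n.
\]
By Theorem~\ref{thm:transfer}, for small $\tau>0$ the pair $(\A(\tau),\B)$ has at least $(1-\eta_n)\,r2^n$ regular solutions with positive eigenvalues.

\smallskip
\noindent\textbf{Step 3: inertia and distinctness.}
The matrix $\bC$ is the sum of a negative definite diagonal matrix and a positive semidefinite matrix of rank at most $gq^2+t=r$. So $\bC$, and with it $\bC-\tau\E$, is negative definite on a subspace of dimension $n-r$. By~\eqref{eq:Atau}, $\A(\tau)$ is congruent to $\bC-\tau\E$. It therefore has at least $n-r$ negative eigenvalues, as do all nearby symmetric matrices.

Property~\ref{pro:distinct} provides such a nearby matrix $\A$ for which the eigenvalues of the regular solutions are distinct and still positive. By Property~\ref{pro:stable}, they remain so for all pairs close to $(\A,\B)$.
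\end{proof}

\section{Comparison with Gershgorin localization}\label{sec:gersh}

By Corollary~\ref{cor:capacity}, diagonal dominance of both $\A$ and $\B$ does not restore the bound $2^n-1$. We show here that separation of the localization intervals does, whatever the signs in $\B$. We use the real points of the generalized Gershgorin sets of Kosti\'c et al.~\cite{Kostic2009}, which in general differ from the intervals of~\cite{SDS}.

\begin{definition}
Let $\A,\B\in\Sym^n$, with $\B$ PD and SDD. For $i\in[n]$, put
\[
\rho_i(\lambda)=\sum_{j\ne i}|a_{ij}-\lambda b_{ij}|,\qquad
J_i=\{\lambda\in\R:\ |a_{ii}-\lambda b_{ii}|\le\rho_i(\lambda)\}.
\]
\end{definition}

The function $\rho_i$ has a Lipschitz constant smaller than $b_{ii}$. Hence $a_{ii}-\lambda b_{ii}\pm\rho_i(\lambda)$ are decreasing bijections of $\R$, and $J_i$ is the compact interval between their zeros. To the left of $J_i$ we have $a_{ii}-\lambda b_{ii}>\rho_i(\lambda)$, and to its right $a_{ii}-\lambda b_{ii}<-\rho_i(\lambda)$.

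\begin{theorem}[Disjoint intervals]\label{thm:gersh}
Let $\A,\B\in\Sym^n$, with $\B$ PD and SDD. Suppose that $J_1,\dots,J_n$ are pairwise disjoint and numbered from left to right. Then $\Pi(\A,\B)\subset\bigcup_kJ_k$ and
\[
|\Pi(\A,\B)\cap J_k|\le2^{k-1}\qquad\text{for every }k\in[n].
\]
In particular, $|\Pi(\A,\B)|\le2^n-1$. For every $n$, some such pair attains all these bounds.
\end{theorem}

\begin{proof}
Let $(\x,\lambda)$ solve~\eqref{eq:EiCP}, and let $x_i$ be a largest entry of $\x$. Then $w_i=0$, which gives $|a_{ii}-\lambda b_{ii}|\,x_i\le\rho_i(\lambda)\,x_i$, that is, $\lambda\in J_i$. Since the intervals are disjoint, $\lambda\in J_k$ therefore implies $x_k>0$.

Suppose that $J_k$ contains more than $2^{k-1}$ complementarity eigenvalues. Then two of them, $\lambda<\lambda'$, have vectors $\x,\x'$ whose supports meet $[k-1]$ in the same set. Normalize them by $x_k=x'_k=1$, and put $\M=\A-\lambda\B$ and $\M'=\A-\lambda'\B$. By diagonal dominance, the principal submatrix of $\M$ on $[k-1]$ is negative definite, and that of $\M'$ on $[n]\setminus[k]$ is PD.

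Let $\z\ge\zero$ agree with $\x'$ on $[k]$ and with $\x$ on $[n]\setminus[k]$. The vector $\mathbf d=\z-\x$ is supported on indices $i<k$ with $x_i>0$, where $\M\x$ vanishes. As $\x^\top\M\x=0$, we get
\[
\z^\top\M\z=\mathbf d^\top\M\mathbf d\le0.
\]
The vector $\mathbf d'=\z-\x'$ is supported in $[n]\setminus[k]$. As $\x'^\top\M'\x'=0$ and $\M'\x'\ge\zero$, we get
\[
\z^\top\M'\z=2\,\z^\top\M'\x'+\mathbf d'^\top\M'\mathbf d'\ge0.
\]
Subtracting gives $(\lambda'-\lambda)\,\z^\top\B\z\le0$. This is a contradiction, since $z_k=1$.

For sharpness, take $\B=\I$ and $\A=\diag(1,\dots,n)+\E/(2n)$, whose intervals are disjoint. By Perron's theorem, each nonempty set supports a regular solution. Property~\ref{pro:distinct} gives a nearby matrix that still has disjoint intervals and has $2^n-1$ distinct complementarity eigenvalues. This forces equality for every $k$.
\end{proof}

\section{Discussion}\label{sec:disc}

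The two sides of~\eqref{eq:main} differ by a factor $(1+o(1))\log_2\log_2n$, and we have not closed this gap. In our construction, the factor is half the block size $m$. The failure probability in Theorem~\ref{thm:code} has to be small enough for all copies of $\bG$ together, which leads to $q$ of order $\log n$. A typical support also has to meet all $q^2$ blocks of a given copy, which leads to $m\approx2\log_2q$. Whether the maximal capacity is $o(n2^n)$ remains open.

The asymptotic regime sets in slowly, and Corollary~\ref{cor:small} is the more useful bound for moderate $n$. The matrices~\eqref{eq:Atau} also have entries of very different magnitudes. It would be interesting to know how many complementarity eigenvalues are possible for integer matrices with entries bounded by a polynomial in $n$.

\section{Conclusions}\label{sec:concl}

The maximal number of eigenvalues of a symmetric EiCP of order $n$ is $n^{1-o(1)}2^n$. This growth occurs for every obtuse $\B$, including strictly diagonally dominant matrices arbitrarily close to the identity, and it persists under small perturbations. For such $\B$ and $r\le r_n$, the bound $r(2^n-1)$ on the number of positive complementarity eigenvalues is asymptotically attained. Hence scanning all principal submatrices produces at most $O(\log\log n)$ times as many candidates as any method must output in the worst case.

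The bound $2^n-1$ remains valid when $\B$ is entrywise nonnegative, and when $\B$ is SDD and the Gershgorin intervals are disjoint. A natural next question is how the capacity depends on $\B$ when its off-diagonal entries have mixed signs or are mostly zero.

\end{document}
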